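# QUADRATIC DISCRIMINANT ANALYSIS FOR HIGH DIMENSIONAL DATA WITH UNRESTRICTED COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rules that separate two $p$-variate normal populations from $n<p$ training observations are usually justified by sparsity or eigenvalue conditions. These conditions depend on the coordinate system, whereas the Bayes misclassification rate does not. We ask which pairs of populations can be told apart in every coordinate system. Let $w$ be $p$ minus the larger of the numbers of positive and negative eigenvalues of the covariance difference. If $n\le w-2$, the minimax misclassification rate is exactly $1/2$, however far apart the populations are. If $n$ exceeds $w$ by a fixed proportion and the nonzero standardized eigenvalues are not too small, a rule built from nested Mahalanobis distances has a rate tending to 0. For arbitrary pairs we give a criterion for consistent classification that is necessary and sufficient up to an arbitrarily small proportion of the sample size. For ordered covariance matrices we also find the limiting minimax rate. When the matrices are nearly equal and proportional, any number of variables beyond $n$ is worth as much as $n/3$ variables with known parameters.

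*Key words and phrases:* Affine invariance, classification, high dimensionality, inertia, minimax misclassification rate, unequal covariance matrices.

## 1. Introduction

An observation $x$ comes from either $N_p(\mu_1,\Sigma_1)$ or $N_p(\mu_2,\Sigma_2)$, and its class is to be decided from a training sample of size $n$. Write $\delta=\mu_2-\mu_1$ and $\Delta=\Sigma_2-\Sigma_1$. The misclassification rate of the Bayes rule is unchanged when the variables are replaced by an invertible affine function of them. The same is true of classical quadratic discriminant analysis (QDA), but that rule is undefined when $p>n$.

Work on the case $p>n$ has given up this invariance. Bickel and Levina (2004) showed that Fisher's linear rule can fail completely, and Shao et al. (2011) repaired it by thresholding. Li and Shao (2015) treated unequal covariance matrices with bounded eigenvalues. They gave an example in which the QDA is no better than guessing, argued that $\Delta$ must be regulated along with $\delta$, $\Sigma_1$ and $\Sigma_2$, and proved that a thresholded QDA is asymptotically optimal when all four are sparse. Jiang, Wang, and Leng (2018) and Cai and Zhang (2021) placed the sparsity on the coefficients of the Bayes rule. The latter authors also showed that the Bayes rate cannot be attained uniformly without some structure. Wang, Wu, and Yao (2021) found phase transitions for rare and weak signals. Aoshima and Yata (2019) obtained consistent rules without sparsity, under conditions on traces and eigenvalues in the observed coordinates.

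We know of no work that identifies the pairs of populations that can be separated from $n<p$ observations when nothing is assumed about the coordinates. That is the question of this paper. The answer reverses the usual role of $\Delta$. A difference in means is of no use, and neither is a sparse $\Delta$. A dense $\Delta$ can suffice, and the required sample size is governed by the signs of its eigenvalues. For instance, if the standardized eigenvalues of $\Delta$ stay away from 0, slightly more than $p/2$ observations are always enough. If half of them have each sign, $p/2-2$ observations are useless.

Our lower bounds use a triangular group, as in the Hunt–Stein theory (Kiefer (1957)) and the covariance estimator of James and Stein (1961). Our rule is related to the test of Lopes, Jacob, and Wainwright (2011), which computes a Mahalanobis distance after projecting to about $n/2$ dimensions. We combine such distances over many dimensions.

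Section 2 defines the minimax rate and contains the exact impossibility result. Section 3 constructs the rule and states the main theorems. Section 4 works out two examples. All proofs are in the Supplement that follows the references.

## 2. Preliminary Results

For a matrix $A$, let $\|A\|_2$ and $\|A\|_F$ be the spectral and Frobenius norms. The *compression* of a symmetric $A$ to a subspace is $V'AV$, where the columns of $V$ are an orthonormal basis of the subspace. We write TV for total variation distance and KL for Kullback–Leibler divergence.

The training sample $X$ has $n_k$ independent observations from class $k$, and $n=n_1+n_2$. As in Li and Shao (2015), $R(X)$ is the average of the two misclassification probabilities of a rule given $X$, and $R_B$ is the rate of the Bayes rule.

Let $\theta=(\mu_1,\Sigma_1,\mu_2,\Sigma_2)$, with each $\Sigma_k$ positive definite. Let $[\theta]$ be the set of pairs obtained by applying one invertible affine map to both populations. Define
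$$R^*=R^*(\theta)=\inf_{\text{rules}}\ \sup_{\theta'\in[\theta]}\mathrm E_{\theta'}R(X). \tag{2.1}$$
This is the best guarantee available to someone who knows the two populations up to a change of coordinates. Clearly $R_B\le R^*\le1/2$.

In limit statements $n\to\infty$ and $n_1/n\to\gamma\in(0,1)$, while $p\ge n$ and $\theta$ vary arbitrarily with $n$. We fix $\epsilon\in(0,1)$ and put
$$n_-=\lfloor(1-\epsilon)n\rfloor,\qquad n_+=\lceil(1+\epsilon)n\rceil .$$
Positive constants $c$ and $C$ do not depend on $n$, $p$ or $\theta$.

Let $\Sigma^*=(n_1\Sigma_1+n_2\Sigma_2)/n$, and let
$$a_1\le\cdots\le a_p\quad\text{be the eigenvalues of }(\Sigma^*)^{-1}\Delta .$$
They are the values $-\lambda/(1+n_1\lambda/n)$, where $\lambda$ runs over the eigenvalues of Li and Shao's matrix $\Lambda=\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}-I$. They always lie in $(-n/n_1,\,n/n_2)$, so they are bounded. We call $\theta$ *standardized* if $\mu_1=0$ and $\Sigma^*=I$. In that case
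$$\Sigma_k=I+\eta_k\Delta,\qquad \eta_1=-n_2/n,\quad \eta_2=n_1/n .$$

**Lemma 1.** *Draw the parameter from any prior on $[\theta]$, and let $Z$ be the $(n+1)\times p$ matrix whose rows are the training observations followed by $x$. Divide its columns into consecutive groups. Form $Y$ by projecting each column onto the orthogonal complement of the columns in earlier groups. If $Q_k$ is the law of $Y$ when $x$ is from class $k$, then*
$$R^*\ge\{1-\mathrm{TV}(Q_1,Q_2)\}/2 .$$

Any $n+1$ columns of $Z$ span $\mathbb R^{n+1}$ almost surely. A group preceded by that many columns is therefore erased.

Let $p_+$ and $p_-$ be the numbers of positive and negative eigenvalues of $\Delta$, and put
$$w=p-\max(p_+,p_-).$$

**Theorem 1.** *If $n\le w-2$, then $R^*=1/2$.*

The theorem holds for every $\delta$, and $R_B$ may be arbitrarily small. It applies whenever $\Delta$ has at most $p-n-2$ nonzero entries.

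For the remaining cases we need two functions of the spectrum. For $2\le N\le p$, let
$$J_N=\min\Big\{\Big|\sum_{j=1}^N\beta_j\Big|+\sum_{j=1}^N\beta_j^2:\ a_j\le\beta_j\le a_{j+p-N}\Big\}, \tag{2.2}$$
$$H_N=\min_{u\in\mathcal P(a)}\ \sum_{j<N}\Big(1-\frac jN\Big)^2u_j^2, \tag{2.3}$$
where $\mathcal P(a)$ is the convex hull of the permutations of $(a_1,\dots,a_p)$. Neither quantity changes when the classes are relabeled.

By Cauchy's interlacing theorem and its converse (Fan and Pall (1957)), the constraints in (2.2) describe exactly the spectra of the $N$-dimensional compressions of a standardized $\Delta$. Thus $J_N$ is the minimum of $|\mathrm{tr}B|+\|B\|_F^2$ over these compressions $B$. The next lemma gives a dual description of $H_N$.

**Lemma 2.** *Suppose $\sum_ja_j\ge0$. For $d<N$ put $\omega_d=1-d/N$, $s_d=\sum_{j\le d}a_j$ and $\tau_d=\sum_{j\le d}\omega_j^{-2}$. Then*
$$H_N=\min\Big\{\sum_{j<N}\omega_j^2u_j^2:\ u_1+\cdots+u_d\ge s_d\ \text{ for all }d<N\Big\}. \tag{2.4}$$
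*Moreover, there are weights $g_d\ge0$ such that*
$$\sum_dg_ds_d=\sum_{d,d'}g_dg_{d'}\tau_{d\wedge d'}=H_N,\qquad \sum_dg_d\le C\sqrt{H_N/N}.$$

The last lemma of this section bounds how much a sample helps in predicting a new observation when the eigenvectors are random.

**Lemma 3.** *For each $\kappa>0$ there are $c_0$ and $C$ such that the following holds for large $n$ and $\kappa n\le\ell\le2n$. Let $\beta\in[-c_0,c_0]^\ell$ have average $\bar\beta$, and let $B=U\mathrm{diag}(\beta)U'$ with $U$ a Haar orthogonal matrix. Given $U$, let $y_i\sim N_\ell(0,I+e_iB)$, $i=0,\dots,n$, be independent, where $|e_i|\le4$. Then*
$$\mathrm E\,\mathrm{KL}\big\{\mathcal L(y_0\mid y_1,\dots,y_n)\,\big\|\,N_\ell(0,(1+e_0\bar\beta)I)\big\}\le C\|\beta\|^4/n .$$

## 3. Nested Mahalanobis Distances and NQDA

Divide the training sample into three parts. The second and third parts each contain $\lfloor\epsilon n_k/4\rfloor$ observations from class $k$.

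From the first part, compute the class means $\bar x_1,\bar x_2$ and the pooled within-class sum of squares and products $W$. It has $\nu=(1-\epsilon/2)n+O(1)$ degrees of freedom. Let $W_d$ and $\Delta_d$ be the leading $d\times d$ blocks of $W$ and $\Delta$. For $d\le n_-$, let $M_d$ be $(\nu-d)W_d^{-1}$ padded with zeros to order $p$, and let $M_0=0$.

From the second part, compute the difference $\hat\Delta$ of the two unbiased sample covariance matrices. For every multiple $d\le n_-$ of $\lceil n^{1/3}\rceil$, define three features:
$$q_{dk}(x)=(x-\bar x_k)'M_d(x-\bar x_k),\quad k=1,2,\qquad r_d(x)=(x-\bar x_1)'M_d\hat\Delta M_d(x-\bar x_2).$$

Among all halfspaces in these features, choose one that minimizes the average of the two error frequencies on the third part. We call this rule the nested QDA (NQDA). It uses no knowledge of $\theta$, and it reads only the first $n_-$ variables.

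The matrix $W$ is not Wishart, because it mixes the two classes. The next lemma controls the effect of the mixing. Put $t_d=d\nu/(\nu-d)$.

**Lemma 4.** *Let $\theta$ be standardized, $K\le n_-$, and $\|\Delta_K\|_F^2\le n^{0.6}$. There is an event $\mathcal E$, determined by the within-class residuals of the first part, such that $P(\mathcal E)\to1$ and, for all $1\le d\le d'\le K$:*

(i) *on $\mathcal E$, the eigenvalues of $W_d$ lie in $[cn,Cn]$;*

(ii) $\mathrm E\,1_{\mathcal E}|\mathrm{tr}(M_dM_{d'})-t_d|\le Cn^{0.8}$;

(iii) $\mathrm E\,1_{\mathcal E}|\mathrm{tr}(M_d\Delta)-\mathrm{tr}\Delta_d|\le Cn^{0.4}$.

We now give the criterion for consistency. It applies to all pairs of normal populations.

**Theorem 2.**

(i) *If $J_{n_-}/\sqrt n\to\infty$, then $\mathrm ER_{\rm NQDA}(X)\to0$, and hence $R^*\to0$.*

(ii) *Let $p\ge n_+$. If $J_{n_+}=O(\sqrt n)$, then $\liminf R^*>0$. If $J_{n_+}=o(\sqrt n)$, then $R^*\to1/2$.*

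In (2.2), at least $N-w$ of the $\beta_j$ are no smaller in absolute value than $\min\{|a_j|:a_j\ne0\}$. This gives the following converse to Theorem 1.

**Corollary 1.** *If $\limsup w/n<1-\epsilon$ and $n^{1/4}\min\{|a_j|:a_j\neq0\}\to\infty$, then $\mathrm ER_{\rm NQDA}(X)\to0$.*

The next theorem describes the passage from $1/2$ to $0$.

**Theorem 3.**

(i) *For every sequence of pairs, $\mathrm ER_{\rm NQDA}(X)$, and hence $R^*$, is at most*
$$\Phi\big(-\sqrt{H_{n_-}/8}\big)+o(1).$$

(ii) *Let $p\ge n_+$. If $\Delta$ is semidefinite, or if $\max_j|a_j|=o(n^{-1/4})$, then*
$$R^*\ge\Phi\big(-\sqrt{H_{n_+}/8}\big)-o(1).$$

(1) *The form of $H_N$.*

With known parameters, equal means and small $a_j$, the Bayes rate is close to $\Phi\big(-(\sum_j a_j^2/8)^{1/2}\big)$. Formula (2.3) differs from $\sum_ja_j^2$ in two ways. First, the $j$th variable must be regressed on its predecessors, which multiplies its relative variance difference by about $1-j/n$. Second, an unfavorable basis replaces the eigenvalues of $\Delta$ by its diagonal entries, which range over $\mathcal P(a)$.

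(2) *The role of sparsity.*

Suppose that $n+1$ variables have zero entries in $\delta$ and zero rows in $\Delta$. Take them as the first of two groups in Lemma 1. The maps used in its proof then change neither $\delta$ nor $\Delta$. Hence the minimax rate is $1/2$ even when $\delta$ and $\Delta$ are sparse and known. Sparsity of these two objects is useful only together with conditions on the $\Sigma_k$, such as those of Li and Shao (2015).

(3) *Scope.*

The least favorable matrices are badly conditioned, so our lower bounds do not apply to classes with bounded eigenvalues. We have not found the limiting rate for indefinite $\Delta$ outside Theorems 1–3, nor resolved changes in $n$ of order $o(n)$. Minimizing an error count over halfspaces is costly. If the $a_j$ are known, however, the proofs show that it suffices to search over thresholds of the individual features and of one combination given by Lemma 2.

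## 4. Examples

### 4.1. Ordered covariance matrices

Let $\liminf p/n>1$, $t>0$ and $0\le\rho<1$. Take $a_j=0$ for $j\le\rho n$ and $a_j=t/\sqrt n$ otherwise. Put $v=(\rho n/N)^{1/2}$. Up to rounding, the solution of (2.4) is
$$u_j=\frac t{\sqrt n}\min\Big\{1,\frac{(1-v)^2}{(1-j/N)^2}\Big\}.$$
Indeed, this vector is feasible, and $\omega_j^2u_j$ is nonincreasing and decreases only where the constraints are tight. Summing gives $H_N=(N/n)t^2(1-v)^3(1+3v)/3+o(1)$. Letting $\epsilon\to0$ in Theorem 3, we obtain
$$R^*\to\Phi\bigg(-t\sqrt{\frac{(1-\sqrt\rho)^3(1+3\sqrt\rho)}{24}}\bigg), \tag{4.1}$$
whatever the means are and however large $p$ is.

By (2.4), increasing the $a_j$ cannot decrease $H_N$. Since the NQDA does not depend on $\theta$, (4.1) is also the limiting minimax rate over all pairs whose eigenvalues are at least these.

In particular, the minimax rate over all pairs with $\Sigma_2\succeq(1+t/\sqrt n)\Sigma_1$ tends to $\Phi(-t/\sqrt{24})$. For comparison, take $d$ variables with known parameters, equal means and $\Sigma_2=(1+t/\sqrt n)\Sigma_1$. Their Bayes rate is $\Phi\big(-t\sqrt{d/(8n)}\big)+o(1)$, and the two rates agree at $d=n/3$.

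### 4.2. Balanced signs

Let half of the $a_j$ equal $\alpha>0$ and half equal $-\alpha$. Then $w=p/2$ and $H_N=0$.

If $p\ge2n+4$, then $R^*=1/2$ for every $\alpha$. If instead $p/n\to3/2$, then $R^*\to1/2$ when $\alpha n^{1/4}\to0$, and $R^*\to0$ when $\alpha n^{1/4}\to\infty$. Thus the exponent $1/4$ cannot be improved in either Corollary 1 or Theorem 3(ii). The Bayes rate already tends to 0 when $\alpha n^{1/2}\to\infty$.

## Supplement: Proofs

Let $\Pi(Z)$ denote the projection onto the orthogonal complement of the columns of $Z$. We use four standard facts.

**(F1)** Let $G$ be an $m\times d$ standard Gaussian matrix with $d\le m$. With probability at least $1-2e^{-s^2/2}$, its singular values are within $\sqrt d+s$ of $\sqrt m$ (Davidson and Szarek (2001)). For $d<m$, each diagonal entry of $\Pi(G)$ has mean $1-d/m$ and variance at most $1/m$, by its beta distribution.

**(F2)** On matrices with singular values in $[c\sqrt n,C\sqrt n]$, the maps $Z\mapsto n(Z'Z)^{-1}$ and $Z\mapsto\Pi(Z)$ are $O(n^{-1/2})$-Lipschitz in both the spectral and the Frobenius norm. This follows from $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.

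**(F3)** If $z$ is centered Gaussian and $A\succeq0$, then $P\{(z+m)'A(z+m)\le s\}\le P(z'Az\le s)$ for every vector $m$ (Anderson (1955)).

**(F4)** If $y$ and $\xi$ are independent standard Gaussian vectors, $x=(y+\sqrt3\,\xi)/2$, and $f,g\ge0$, then $\mathrm Ef(y)g(x)\ge\{\mathrm E\sqrt{f(y)}\}^2\{\mathrm E\sqrt{g(x)}\}^2$. This is a case of reverse hypercontractivity (Borell (1982)).

### Proof of Lemma 1

Let $\mathcal T$ be the group of block upper triangular matrices with identity diagonal blocks. By construction $Z=YS$, where $S\in\mathcal T$ can be chosen as a measurable function of $Z$ using Moore–Penrose inverses.

Let $G\in\mathcal T$ have independent standard normal free entries and be independent of $Z$. Put $D=\mathrm{diag}(r,r^2,\dots,r^p)$ and $T=D^{-1}GD$. For fixed $S$ we have $ST=D^{-1}(DSD^{-1})GD$, and $DSD^{-1}\to I$ as $r\to\infty$. The free entries of $(DSD^{-1})G$ are therefore Gaussian with mean tending to 0 and covariance tending to the identity. Hence the laws of $ST$ and $T$ merge in total variation.

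By dominated convergence, so do the laws of $ZT=YST$ and $YT$, under either class of $x$. The two laws of $YT$ are at distance at most $\mathrm{TV}(Q_1,Q_2)$. Finally, $ZT$ is the data matrix under another prior on $[\theta]$, and $R^*$ is at least the Bayes risk for that prior. Let $r\to\infty$. ∎

### Proof of Theorem 1

Standardize $\theta$, and let $v_j$ be orthonormal eigenvectors of $\Delta$. Form $\min(p_+,p_-)$ disjoint pairs $(i,j)$ with $a_i>0>a_j$. The vectors $v_i/\sqrt{a_i}+v_j/\sqrt{|a_j|}$, together with the kernel of $\Delta$, span a $w$-dimensional space on which the compression of $\Delta$ is zero.

This space contains an $(n+1)$-dimensional subspace orthogonal to $\delta$. Use a basis of that subspace as the first group in Lemma 1, and the remaining coordinates as the second. The first group has the same law in both classes and the second is erased, so $Q_1=Q_2$. ∎

### Proof of Lemma 2

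Let $H$ be the minimum on the right of (2.4), attained at $u$. The Karush–Kuhn–Tucker conditions give $g_d\ge0$, positive only at tight constraints, with $\omega_j^2u_j=\sum_{d\ge j}g_d$. Therefore
$$\sum_dg_ds_d=\sum_j\omega_j^2u_j^2=H,\qquad \sum_{d,d'}g_dg_{d'}\tau_{d\wedge d'}=\sum_j\omega_j^{-2}\Big(\sum_{d\ge j}g_d\Big)^2=H .$$

By Cauchy–Schwarz, $s_m\le\sqrt{H\tau_m}$ for all $m<N$. If $d$ is the first index with $g_d>0$, then the sum of the weights is $s_d/\tau_d$. Put $m=\lfloor N/2\rfloor$. If $d\ge m$, this sum is at most $\sqrt{H/m}$. If $d<m$, it is at most $s_d/d\le s_m/m\le2\sqrt{H/m}$, since the $a_j$ are nondecreasing and $\tau_m\le4m$.

It remains to show that $H=H_N$. Every point of $\mathcal P(a)$ is feasible in (2.4), so $H\le H_N$.

Conversely, let $v$ attain (2.3). Put $f_j=\omega_j^2v_j$ for $j<N$ and $f_j=0$ otherwise. First-order optimality gives $H_N\le\sum_jf_ja_{\sigma(j)}$ for every permutation $\sigma$. Pair the positive $f_j$, arranged as $f_1^*\ge f_2^*\ge\cdots$, with $a_1,a_2,\dots$. Pair the negative $f_j$, most negative first, with $a_p,a_{p-1},\dots$.

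The negative $f_j$ contribute at most 0, by summation by parts, because every sum of the largest $a_j$ is nonnegative. Another summation by parts and Cauchy–Schwarz give
$$H_N\le\sum_jf_j^*a_j\le\sum_jf_j^*u_j\le\Big(\sum_jf_j^{*2}\omega_j^{-2}\Big)^{1/2}H^{1/2}\le(H_NH)^{1/2}.$$
The last step is the rearrangement inequality, since $\omega_j^{-2}$ increases. ∎

### Proof of Lemma 3

We first show that, for symmetric $A$ and $F$ with $|s|\,\|A\|_2\|F\|_2\le c\ell$,
$$\log\mathrm E\exp\{s\,\mathrm{tr}(AUFU')\}\le\frac{s\,\mathrm{tr}A\,\mathrm{tr}F}{\ell}+\frac{Cs^2\|A\|_F^2\|F\|_F^2}{\ell^2}. \tag{S.1}$$
We use a Gaussian comparison of the kind in Tropp (2012). Subtracting a multiple of $I$ reduces the claim to $\mathrm{tr}F=0$.

Write a square standard Gaussian matrix as $G=UP$, where $P=(G'G)^{1/2}$ is independent of $U$. The self-adjoint map $F\mapsto\mathrm E(PFP)$ commutes with orthogonal conjugation, so it multiplies traceless symmetric matrices by a scalar $m$. Reading off the $(1,2)$ entry gives $m=\mathrm E(P_{11}P_{22}+P_{12}^2)$. Since $P\succeq G'G/\|G\|_2$, (F1) gives $m\ge c\ell$.

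Thus $UFU'=\mathrm E(GFG'\mid U)/m$. By Jensen's inequality, the expectation in (S.1) is at most $\mathrm E\exp\{(s/m)\mathrm{tr}(AGFG')\}$. Diagonalize $A$ and $F$, and use $\mathrm Ee^{v(\xi^2-1)}\le e^{2v^2}$ for $\xi\sim N(0,1)$ and $|v|\le1/4$. This proves (S.1).

Now divide $y_i$ by $(1+e_i\bar\beta)^{1/2}$. Its covariance becomes $I+e_i'B_0$, where $B_0=B-\bar\beta I$, $\|B_0\|_F\le\|\beta\|$, and $|e_i'|\le5$ for small $c_0$.

Let $Q$ be the joint law of $y_1,\dots,y_n$ and $n$ conditionally independent copies of $y_0$. Let $Q_0$ be the standard Gaussian law on the same space. Expand $\mathrm{KL}(Q\|Q_0)$ by the chain rule, as in Yang and Barron (1999). By convexity, each of the last $n$ terms is at least the quantity to be bounded. It therefore suffices to prove $\mathrm{KL}(Q\|Q_0)\le C\|\beta\|^4$.

Let $\tilde B_0$ be an independent copy of $B_0$. The usual second moment calculation (see Cai and Ma (2013)) gives
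$$e^{\mathrm{KL}(Q\|Q_0)}\le\int\Big(\frac{dQ}{dQ_0}\Big)^2dQ_0=\mathrm E\prod_i\det(I-e_i'^2B_0\tilde B_0)^{-1/2},$$
where the product runs over the $2n$ observations. For $\|A\|_2\le1/2$ we have $-\log\det(I-A)\le\mathrm{tr}A+\|A\|_F^2$. So the right side is at most
$$\mathrm E\exp\{h_1\mathrm{tr}(B_0\tilde B_0)+h_2\mathrm{tr}(B_0^2\tilde B_0^2)\}$$
with constants $0\le h_1,h_2\le Cn$. Apply Cauchy–Schwarz and then (S.1) to each factor, which is allowed when $c_0$ is small. Since $\mathrm{tr}B_0=0$ and $\ell\ge\kappa n$, the logarithm of the result is at most $C\|\beta\|^4$. ∎

### Proof of Lemma 4

After an orthogonal transformation of the rows within each class, $W_K=Z'Z$. Here $Z$ has $\nu$ independent rows $N(0,I+e_i\Delta_K)$, with $e_i\in\{\eta_1,\eta_2\}$ and $\sum_ie_i=O(1)$. Multiplying row $i$ by $(I+e_i\Delta_K)^{-1/2}$ gives a standard Gaussian matrix $G$.

Since $\nu-K\ge cn$, (F1) shows that the singular values of $G$ lie in $[c\sqrt n,C\sqrt n]$, except with probability $2e^{-cn}$. When they do,
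$$\|Z\|_2\le C\sqrt n,\qquad\|Z-G\|_F\le C\sqrt n\,\|\Delta_K\|_F\le Cn^{0.8}. \tag{S.2}$$
For a projection $\Pi$, put $\zeta(\Pi)=\sum_ie_i\Pi_{ii}$. By (F1), $\mathrm E|\zeta(\Pi(G_0))|\le C\sqrt n$ whenever $G_0$ is standard Gaussian with $\nu$ rows and at most $K$ columns.

*(i)* Rotate so that $\Delta_K$ is diagonal, which makes the columns of $Z$ independent. Let $Z_1$ consist of the columns whose eigenvalues are at most $n^{-0.1}$ in absolute value. Let $Z_2$ consist of the others, of which there are at most $n^{0.8}$.

If $G_1$ is the part of $G$ matching $Z_1$, then $\|Z_1-G_1\|_2=O_P(n^{0.4})$. Hence the smallest singular value of $Z_1$ is at least $c\sqrt n$ with probability tending to one. By (F2), $\Pi=\Pi(Z_1)$ satisfies $\zeta(\Pi)=O_P(n^{0.9})$.

Given $Z_1$ and a unit vector $v$, the Gaussian quadratic form $\|\Pi Z_2v\|^2$ has mean $\mathrm{tr}\Pi+O(|\zeta(\Pi)|)$, uniformly in $v$. By Bernstein's inequality, it deviates from its mean by more than $n^{0.95}$ with probability at most $2\exp(-cn^{0.9})$. A union bound over a $1/4$-net of size at most $9^{n^{0.8}}$ gives
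$$\|Z_2'\Pi Z_2-(\mathrm{tr}\Pi)I\|_2=o_P(n).$$
Since $\mathrm{tr}\Pi\ge cn$, with probability tending to one we have, for all $v_1$ and $v_2$,
$$\|Z_1v_1+Z_2v_2\|\ge\sqrt n\,\max\{c\|v_2\|,\ c\|v_1\|-C\|v_2\|\}.$$

Let $\mathcal E$ be the event that the singular values of both $Z$ and $G$ lie in $[c\sqrt n,C\sqrt n]$. For suitable constants, $P(\mathcal E)\to1$. These bounds are inherited by the first $d$ columns in the original coordinates, which proves (i).

*(ii)* Define $W_d^0$ and $M_d^0$ from $G$ in place of $Z$. The Schur complement decomposition of a Wishart matrix shows that the leading $d\times d$ block of $(W_{d'}^0)^{-1}$ has conditional mean
$$\frac{\nu-d-1}{\nu-d'-1}(W_d^0)^{-1}$$
given $W_d^0$. Also,
$$\mathrm E\,\mathrm{tr}(W_d^0)^{-2}=\frac{d(\nu-1)}{(\nu-d)(\nu-d-1)(\nu-d-3)}.$$
Hence $\mathrm E\,\mathrm{tr}(M_d^0M_{d'}^0)=t_d+O(1)$.

By (F2), this trace is a $C$-Lipschitz function of $G$ on the set where the singular values of $G$ lie in $[c\sqrt n,C\sqrt n]$. A Lipschitz extension has bounded variance by the Gaussian Poincaré inequality. The complement of the set has exponentially small probability. Moreover, the trace has polynomially bounded second moment, because it is at most $\mathrm{tr}M_d^0\,\mathrm{tr}M_{d'}^0$ and the diagonal entries are scaled inverse chi-squares. Therefore $\mathrm E|\mathrm{tr}(M_d^0M_{d'}^0)-t_d|\le C$.

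On $\mathcal E$, (S.2) and (F2) give $\|M_d-M_d^0\|_F\le Cn^{0.3}$, and both matrices have Frobenius norm at most $C\sqrt n$. This proves (ii).

*(iii)* Let $\Pi$ be the residual projection for the first $d$ columns of $Z$. By (S.2) and (F2), $\mathrm E1_{\mathcal E}|\zeta(\Pi)|\le Cn^{0.8}$.

Rotate these $d$ columns so that $\Delta_d=\mathrm{diag}(\beta_1,\dots,\beta_d)$. Let $z_j$ be the $j$th column and $\Pi_j$ the residual projection for the other $d-1$. Then
$$1/(M_d)_{jj}=\|\Pi_jz_j\|^2/(\nu-d).$$
Given the other columns, the numerator has mean $\nu-d+1+\beta_j\zeta(\Pi_j)$ and variance at most $Cn$. Since $\Pi_j-\Pi$ is a rank one projection, $|\zeta(\Pi_j)-\zeta(\Pi)|\le1$. As $(M_d)_{jj}\le C$ on $\mathcal E$, we get
$$\mathrm E1_{\mathcal E}|(M_d)_{jj}-1|\le C(n^{-1/2}+|\beta_j|n^{-0.2}).$$
Multiply by $|\beta_j|$ and sum, using $\sum\beta_j^2\le n^{0.6}$ and $\sum|\beta_j|\le n^{0.8}$. ∎

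### Proof of Theorems 2(i) and 3(i)

There are $O(n^{2/3})$ features. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi (1996), Chapters 12 and 13), the error frequencies on the third part are uniformly within $o_P(1)$ of the error probabilities. It therefore suffices to exhibit one good halfspace, which may depend on $\theta$ and on the first two parts.

The features are invariant under translations and invertible lower triangular maps, so we may standardize $\theta$. Passing to subsequences leaves two cases.

*Case A: $\|\Delta_{n_-}\|_F^2/\sqrt n\to\infty$.* We show that the rate tends to 0.

Adding one variable increases $\|\Delta_d\|_F^2$ by at most $2\|\Delta\|_2^2\le C$. Hence some grid point $d$ has $\|\Delta_d\|_F^2\le n^{0.6}$ and $\|\Delta_d\|_F^2/\sqrt n\to\infty$. Restrict all vectors and matrices to the first $d$ variables, and work on the event of Lemma 4 with $K=d$.

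If $\|\delta\|^2/n\to\infty$, then $q_{d1}/n$ is bounded in probability in class 1 and diverges in class 2. A threshold on $q_{d1}$ then succeeds.

Otherwise we may assume $\|\delta\|^2=O(n)$. Put $A=M_d\hat\Delta M_d$. Given $M_d$, the second moments of sample covariance matrices give
$$\mathrm E\|A\|_F^2\le Cn,\qquad \mathrm E\|A\delta\|^2\le C\|\delta\|^2 .$$
Write $x=\mu_k+z$ and expand $r_d(x)$. It equals $z'Az$ plus centered terms whose variances, given $A$, are at most $C(\|A\|_F^2+\|A\delta\|^2)$. Thus, in class $k$,
$$r_d(x)=\mathrm{tr}(A\Sigma_k)+O_P(\sqrt n).$$
The difference of the two centers is $\mathrm{tr}(A\Delta_d)$. Given $M_d$, it has mean $\|M_d^{1/2}\Delta_dM_d^{1/2}\|_F^2\ge c\|\Delta_d\|_F^2$ and variance at most $C\|\Delta_d\|_F^2/n$. So thresholding $r_d$ at the midpoint succeeds.

*Case B: $\|\Delta_{n_-}\|_F^2=O(\sqrt n)$.* Restrict to the first $n_-$ variables and apply Lemma 4 with $K=n_-$. Suppose that nonrandom weights $g_d\ge0$ and a constant $D>0$ satisfy
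$$\sum_dg_d\le\frac C{\sqrt n},\qquad\sum_{d,d'}g_dg_{d'}t_{d\wedge d'}\le1,\qquad\liminf\sum_dg_d\,\mathrm{tr}\Delta_d>D. \tag{S.3}$$
Moving each weight down to the nearest grid point preserves (S.3), since each trace changes by $O(n^{1/3})$. Put $A=\sum_dg_dM_d\succeq0$. By Lemma 4,
$$\|A\|_2=O_P(n^{-1/2}),\qquad\|A\|_F^2\le1+o_P(1),\qquad P\{\mathrm{tr}(A\Delta)\ge D\}\to1 .$$

For $z\sim N(0,\Sigma_k)$, the conditional variance of $z'Az$ is
$$2\|\Sigma_k^{1/2}A\Sigma_k^{1/2}\|_F^2\le2\big(\|A\|_F+C\|A\|_2\|\Delta_{n_-}\|_F\big)^2\le2+o_P(1).$$
This form is a weighted sum of independent chi-squares whose largest weight tends to 0. By Lyapunov's theorem, each of its one-sided deviations of size $D/2$ has probability at most $\Phi(-D/\sqrt8)+o_P(1)$.

Assign $x$ to class 2 when
$$\sum_dg_dq_{d1}(x)=(x-\bar x_1)'A(x-\bar x_1)>\mathrm{tr}(A\Sigma_1)+D/2 .$$
In class 1, replacing $\bar x_1$ by $\mu_1$ changes the left side by $o_P(1)$. In class 2, (F3) bounds the error by $P\{z'Az\le\mathrm{tr}(A\Sigma_2)-D/2\}$ whenever $\mathrm{tr}(A\Delta)\ge D$, whatever $\delta$ is. Hence the rate is at most $\Phi(-D/\sqrt8)+o_P(1)$.

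For Theorem 2(i), Case B forces $|\mathrm{tr}\Delta_{n_-}|/\sqrt n\to\infty$. Relabel the classes so that this trace is positive. The single weight $g_{n_-}=t_{n_-}^{-1/2}$ then satisfies (S.3) for every $D$.

For Theorem 3(i), relabel so that $\sum a_j\ge0$, and pass to a subsequence on which $H_{n_-}\to H\in[0,\infty]$. If $H=0$, a constant rule suffices. Otherwise divide the weights of Lemma 2, with $N=n_-$, by $H_{n_-}^{1/2}$. We have $\mathrm{tr}\Delta_d\ge s_d$ by interlacing. We also have $t_d\le\tau_d$, because $t_j-t_{j-1}\le(1-j/\nu)^{-2}\le\omega_j^{-2}$. Thus (S.3) holds for every $D<\sqrt H$.

The argument covers arbitrary sequences of parameters, and $J_N$ and $H_N$ are constant on $[\theta]$. The bounds therefore hold for $R^*$ as well. ∎

### Proof of Theorem 2(ii)

Standardize $\theta$ and take a compression attaining $J=J_{n_+}=O(\sqrt n)$. Let $c_0$ be the constant of Lemma 3 with $\kappa=1$. Delete the eigenvectors of the compression whose eigenvalues exceed $c_0$ in absolute value. This removes at most $J/c_0^2$ dimensions and changes the trace by at most $J/c_0$. Then pass to a hyperplane orthogonal to $\delta$.

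For large $n$, the resulting subspace has dimension $\ell\in[n+1,2n]$. The eigenvalues $\beta$ of its compression satisfy
$$\max_j|\beta_j|\le c_0,\qquad\|\beta\|^2\le J,\qquad\ell|\bar\beta|\le C(J+1).$$
Use a Haar random orthonormal basis of this subspace as the first group in Lemma 1. All other coordinates are erased. What remains is the model of Lemma 3, with $e_i\in\{\eta_1,\eta_2\}$ for the training observations $y_1,\dots,y_n$.

For $|e|\le4$, let $f_e$ be the conditional density of $y_0$ given these observations when $e_0=e$, taken relative to the standard Gaussian measure $\Gamma$. Put $K_e=\int f_e\log f_e\,d\Gamma$. Since $\mathrm E\|y_0\|^2=\ell(1+e\bar\beta)$, changing the reference law in Lemma 3 to $\Gamma$ adds exactly $\mathrm{KL}\{N_\ell(0,(1+e\bar\beta)I)\|\Gamma\}\le C\ell\bar\beta^2$. Hence
$$\mathrm EK_e\le C(J+1)^2/n. \tag{S.4}$$

Taking $e=\eta_1$ and $e=\eta_2$, Pinsker's inequality gives $\mathrm{TV}(Q_1,Q_2)\le C(J+1)/\sqrt n$. This proves the second assertion.

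For the first, note that a new observation from class $k$ can be written as $(y_0+\sqrt3\,\xi)/2$ with $e_0=4\eta_k$. By Jensen's inequality, $(\int\sqrt{f_e}\,d\Gamma)^2\ge e^{-K_e}$. So (F4) shows that the new observation falls in a set $S$ with conditional probability at least $\exp(-K_{4\eta_k})\Gamma(S)^2$. As $\Gamma(S)^2+\Gamma(S^c)^2\ge1/2$, every rule in this model has average error at least
$$\tfrac14\,\mathrm E\exp(-K_{4\eta_1}-K_{4\eta_2})\ge\tfrac14\exp\{-C(J+1)^2/n\}.$$
This bounds $\{1-\mathrm{TV}(Q_1,Q_2)\}/2$ away from 0. ∎

### Proof of Theorem 3(ii)

Standardize $\theta$ and put $N=n_+$. We may assume that $H_N\to H<\infty$.

*Step 1: reduction to small eigenvalues.* Suppose $\Delta\succeq0$, relabeling if necessary. Put $N_1=\lceil(1+\epsilon/2)n\rceil$ and $N_2=\lceil(1+3\epsilon/4)n\rceil$. By (2.4),
$$(N_2-N_1)a_{N_1}\le s_{N_2}\le(H_N\tau_{N_2})^{1/2}=O(\sqrt n).$$
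Thus $a_1,\dots,a_{N_1}$ are all $O(n^{-1/2})$. Again by (2.4), the value of $H_{N_1}$ for this shorter list is at most $H_N$. The construction below can be applied to the shorter list, with $\epsilon/2$ in place of $\epsilon$, since unused eigenvectors are erased.

So in both cases of the theorem we may work with a list for which $\alpha=\max|a_j|=o(n^{-1/4})$. Let $p'$ be its length, and let $u$ attain (2.3).

*Step 2: choice of groups.* Fix an integer $L$ and put $\ell=\lceil(n+1)/L\rceil$. Constants may now depend on $L$. Let $G_1,\dots,G_L$ be the first $L$ consecutive runs of $\ell+1$ indices.

Consider arrays $P_{bi}\ge0$, $0\le b\le L$, $1\le i\le p'$, with $\sum_bP_{bi}=1$ for each $i$ and
$$\sum_iP_{bi}=\ell+1,\qquad\sum_iP_{bi}a_i=\sum_{j\in G_b}u_j,\qquad b=1,\dots,L .$$
This polytope is nonempty because $u\in\mathcal P(a)$. A vertex has at most $p'+2L$ positive entries, so it splits at most $2L$ indices $i$. Reassigning those indices gives $L$ disjoint sets of $\ell+1$ eigenvalues, with sums $\sum_{G_b}u_j+O(\alpha)$.

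In the span of the eigenvectors of the $b$th set, choose an $\ell$-dimensional subspace $V_b$ orthogonal to $\delta$. Let $\bar\beta_b$ be the average eigenvalue of the compression of $\Delta$ to $V_b$. Then $\ell\bar\beta_b=\sum_{G_b}u_j+O(\alpha)$. The factors $1-j/N$ are bounded below on the $G_b$, so $\sum_{G_b}u_j^2=O(1)$ and
$$\ell\bar\beta_b^2\le\sum_{j\in G_b}u_j^2+o(1). \tag{S.5}$$

Apply Lemma 1 with independent Haar random bases of $V_1,\dots,V_L$ as the first $L$ groups. As $L\ell\ge n+1$, the remaining coordinates are erased. The $L$ groups have mean zero in both classes. They are independent, because the $V_b$ lie in mutually orthogonal invariant subspaces of $\Delta$.

*Step 3: removal of the rotations.* In group $b$, replace the class $k$ observation $x$ by an independent $N_\ell(0,(1+\eta_k\bar\beta_b)I)$ vector. By Lemma 3 and Pinsker's inequality, this changes $Q_k$ by $O(\sqrt{n\alpha^4})=o(1)$ in total variation.

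The new row is spherical within each group. The modified data matrix can therefore be generated in eigenbases of the compressions and then rotated at random within groups. These rotations commute with the formation of $Y$, and omitting them cannot decrease the total variation distance.

We may thus assume that $Z$ has independent centered normal entries with variances $1+O(\alpha)$, constant within each class of training rows in each column. The two hypotheses differ only in the last row, whose variances in group $b$ differ by $\bar\beta_b$.

*Step 4: the likelihood ratio.* Let $\Pi_b$ be the residual projection for the first $b-1$ groups. It is a function of the earlier groups of $Y$. Those columns of $Z$ differ from a standard Gaussian matrix by $O_P(\alpha\sqrt n)$ in spectral norm. So (F1) and (F2) give
$$(\Pi_b)_{n+1,n+1}\xrightarrow{P}1-(b-1)/L .$$

Given the earlier groups, the columns of $Y$ in group $b$ are independent centered Gaussian vectors in the range of $\Pi_b$. On this range their covariances have eigenvalues $1+O(\alpha)$. The two hypotheses differ in each covariance by $\bar\beta_bff'$, where $f$ is the last column of $\Pi_b$. Hence, under $Q_1$,
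$$\log\frac{dQ_2}{dQ_1}=\frac12\sum_j\Big\{\frac{h_j\xi_j^2}{1+h_j}-\log(1+h_j)\Big\},$$
where, for column $j$ in group $b$,
$$h_j=\bar\beta_b(\Pi_b)_{n+1,n+1}\{1+O(\alpha)\}.$$
Given the earlier groups, the $h_j$ of group $b$ are fixed and its $\xi_j$ are independent standard normal variables.

Pass to a subsequence on which every $\ell\bar\beta_b^2$ converges. Then $\max_j|h_j|\to0$, and $\sum_jh_j^2$ converges in probability to
$$S=\lim\sum_b\{1-(b-1)/L\}^2\,\ell\bar\beta_b^2 .$$
Applying the central limit theorem conditionally to each of the $L$ groups, we find that the log likelihood ratio converges in law to $N(-S/4,S/2)$. Therefore
$$\frac{1-\mathrm{TV}(Q_1,Q_2)}2=\frac12\,\mathrm E_{Q_1}\min\Big(1,\frac{dQ_2}{dQ_1}\Big)\to\Phi\big(-\sqrt{S/8}\big).$$

For $j\in G_b$ we have $1-j/N\ge\max\{1-b/L,\ \epsilon/2\}-o(1)$. With (S.5), this gives $S\le\{1+2/(L\epsilon)\}^2H$. Lemma 1 and $L\to\infty$ complete the proof. ∎
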